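# Best-Response Denoising Without Bad Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a network of sensors whose readings of an unknown target are correct with probability only $1/2+\gamma$. Majority dynamics can denoise such a network, but a bad update order erases the signal, and the underlying game has equilibria that carry no information. We show that a random threshold at each sensor removes both problems. With random switching costs, best response in the ordinary consensus game denoises a geometric network under every update order, at every noise rate below $1/2$. If instead each sensor gives its own reading a random weight, then *every* equilibrium is nearly correct, and the dynamics reach error $O(\epsilon)$ from every initial state in $O(\gamma^{-1}\log(1/\epsilon))$ rounds. We characterize, among all networks and targets, those for which this second game has vanishing error. In geometric networks of dimension at least three, degree $O(1/\gamma)$ suffices for any fixed error, and we prove that every threshold game on every network needs degree $\Omega(1/\gamma)$. As a consequence, a center can learn a fixed or drifting linear separator from a number of queries that does not depend on the noise rate.

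## 1 Introduction

Active learning loses much of its advantage when labels are very noisy. Balcan, Berlind, Blum, Cohen, Patnaik and Song [4] proposed a remedy for the case where the labels are held by sensors that can talk to their neighbors. The sensors first play a consensus game, each moving to the local majority, and a center then queries a few of them. Balcan et al. proved that one simultaneous or randomly ordered pass removes most of the noise.

The difficulty is that the game rewards agreement, while the designer wants accuracy. Its best equilibria are the two constant states, and [4] shows that an adversarial order reaches one of them in a single pass. That paper closes with three questions. Can a simple rule be robust to arbitrary update orders? Is there a local objective that is a better proxy for the true error? Can denoising follow a target that changes over time?

In this work we answer all three. Throughout, a sensor displays one bit, sees only how many of its neighbors are positive, and compares that number with a threshold. For the first question we keep the game of [4] and give each sensor a uniformly random cost for switching (Theorem 1). For the other two we let each sensor count its own reading with a uniformly random weight. In the resulting *anchored game*, the correct label is the only action that survives iterated elimination of dominated strategies, for almost every sensor. The initial state, the update order and the choice of equilibrium then cease to matter.

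Our main result determines when this happens on an arbitrary network (Theorems 2 and 3). The answer is given by a random walk of order $1/\gamma$ steps. The error over all equilibria vanishes if and only if the walk is unlikely to revisit a sensor and unlikely to end at a label different from the one it started at.

This criterion gives a small degree requirement. A majority vote of the readings needs order $1/\gamma^2$ neighbors to be reliable, and the guarantees of [4] use at least that many. The anchored game needs only $O(1/\gamma)$ neighbors in dimension $d\ge3$, and $O(\gamma^{-1}\log(1/\gamma))$ in the plane (Theorem 5). No choice of thresholds succeeds with $o(1/\gamma)$ neighbors on any network (Theorem 4).

### 1.1 Related Work

Balcan et al. [4] give a "conservative" dynamics that tolerates arbitrary orders. In it, a sensor must know the positions of its neighbors and examine every hyperplane through its own location. That dynamics cannot leave a wrong consensus. Information aggregation by majority dynamics on other graphs has been studied under synchronous [14] and random [8] schedules.

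The closest result on equilibria is due to Pęski [15]. Theorem 2 of the preprint version treats i.i.d. thresholds with a fixed law, on networks whose degrees are comparable and tend to infinity. Under a stability condition, it confines the average action in every equilibrium to the interval between the extreme fixed points of that law. This gives the qualitative form of our Theorem 2 for a constant target and fixed $\gamma$. It does not cover varying targets, convergence times, or the dependence of the degree on $\gamma$. Arditti et al. [1] study robust convergence to consensus for deterministic thresholds.

Uniform thresholds go back to Granovetter [9]. Ellison and Fudenberg [7] showed, in a continuum population, that suitably weighting popularity against uniform payoff shocks selects the better option. Our proofs use extremal equilibria of supermodular games [12] and the live-edge representation of Kempe, Kleinberg and Tardos [10]. The branching walk that results is analogous to the dual of the biased voter model [5]. The barrier in Section 3.1 is modeled on subsolutions of reaction-diffusion equations [2], and the edge count in Section 3.4 is in the spirit of Morris [13].

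## 2 Setup

The sensors are the $N$ vertices of a graph $G=(V,E)$ with no isolated vertices and average degree $\bar m$. There is an unknown target $f:V\to\{\pm1\}$. The sensors have independent readings $y_v\in\{\pm1\}$ with $\Pr[y_v=f(v)]\ge \frac12+\gamma$. We call the noise *uniform* if equality holds for all $v$. We assume $0<\gamma\le 1/4$, which costs nothing in the positive results for general noise.

In the *geometric network* of [4], the sensors are independent uniform points in the unit ball of $\mathbb R^d$, and two are adjacent if they are within distance $r$. The target is a measurable function on the ball, and the readings are independent given the positions. An isolated sensor is removed and counted as an error.

Sensor $v$ has a state $s_v\in\{\pm1\}$, and $a_v$ denotes the average state of its neighbors. At each step some set of sensors updates simultaneously. This *schedule* is chosen by an adversary who knows the outcome of all random choices. A *round* is an interval of time in which every sensor updates at least once.

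### 2.1 Two randomized consensus games

In the game of [4] the payoff to $v$ is $s_va_v$. We consider two variants. In each, every sensor independently draws one number $U_v$ and keeps it forever.

**Switching costs.** Here $U_v$ is uniform on $[0,1-\sigma]$ for a small parameter $\sigma$. The initial state is $y$, and the readings are not stored. When $v$ updates, it flips if and only if $-s_va_v>U_v$.

**The anchored game.** Here $U_v=2$ with a small probability $\kappa$, and otherwise $U_v$ is uniform on $[0,1]$. The payoff to $v$ is
$$s_v\,(a_v+U_v\,y_v),$$
so an update sets $s_v=\operatorname{sign}(a_v+U_vy_v)$. Ties have probability zero. The initial state is arbitrary. We also allow a set $B$ of *faulty* sensors, fixed before the readings and weights are drawn, whose states the adversary controls.

We begin with a simple lemma that disposes of the adversary in the anchored game. For $S\subseteq V$, let $g_v(S)=1$ if $v\notin B$ and the best response of $v$ is positive when exactly the sensors in $S$ are positive. Otherwise let $g_v(S)=0$. Each $g_v$ is monotone, so the sets
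$$A_0=\emptyset,\qquad A_{t+1}=\{v: g_v(A_t)=1\}\tag{1}$$
increase with $t$. A sensor with $f(v)=+1$ is *$t$-safe* if $v\in A_t$. For $f(v)=-1$ the definition is the same with the signs exchanged.

**Lemma 1.** *For every initial state and schedule, a $t$-safe sensor is correct at all times after round $t$. It is also correct in every pure, mixed or correlated equilibrium.*

**Proof:** Whenever all of $A_t$ is positive, the positive state is the strict best response of every sensor in $A_{t+1}$. Both claims follow by induction on $t$ and symmetry. ∎

## 3 Analysis of the randomized dynamics

### 3.1 Arbitrary-order dynamics with switching costs

To see why the costs should be random, consider noise rate $\eta$ and a cost common to all sensors. A wrong sensor far from the boundary faces net opposition about $1-2\eta$. A correct sensor at the front of the adversary's sweep, with half of its neighborhood already converted, faces net opposition about $\eta$. For $\eta>1/3$, a cost that lets the first sensor move also lets the second move. With random costs the sweep converts only part of each layer, and we show that it dies out.

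Define the *depth* of a point to be its distance from the set of points that have the other label or lie outside the unit ball. Let $D=d+2$.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds in the geometric network. Let $\sigma=\gamma/(48D^2)$ and suppose $Nr^d\ge CD^4\gamma^{-2}\ln(N/\delta)$. With probability at least $1-\delta$, for every schedule, each sensor of depth greater than $16Dr/\sqrt\gamma$ never switches to the wrong state, and is correct after $\lceil\gamma^{-1}\ln(1+96D^2)\rceil$ rounds.*

For a linear separator, the remaining points have probability mass $O(d^2r/\sqrt\gamma)$.

The idea is to surround each deep point with a set of correct sensors, none of which can be the first to flip. Near its edge this set contains only sensors of high cost. Its density is given by the following function. Let $W=r\sqrt{6D/\gamma}$ and
$$z_c(x)=\big(1-\|x-c\|^2/W^2\big)_+^2 .$$
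Write $\bar z_c(x)$ for the average of $z_c$ over the $r$-ball about $x$.

**Lemma 2.** *If $\|x-c\|\le W$ then $(1+2\gamma)\bar z_c(x)\ge z_c(x)+4\sigma$.*

**Proof:** Let $\alpha=r^2/W^2=\gamma/(6D)$ and $q=1-\|x-c\|^2/W^2$. For $h$ uniform in the $r$-ball about the origin, let $T=-2(x-c)\cdot h/W^2$. Then $T$ is symmetric, $\mathrm E T^2=4\alpha(1-q)/D$, and
$$z_c(x+h)\ge (q+T-\alpha)_+^2\ge (q+T)_+^2-2\alpha(q+T)_+ .$$
Pairing $T$ with $-T$ gives $\mathrm E(q+T)_+^2\ge q^2+\frac12\mathrm ET^2$. Also $\mathrm E(q+T)_+\le q+\sqrt{\alpha/D}\le q+\frac1{2D}$. Hence $\bar z_c(x)\ge q^2-3\alpha q+\alpha/D$, and
$$(1+2\gamma)\bar z_c(x)-q^2\ \ge\ 2\gamma q^2-\tfrac92\alpha q+\frac{\alpha}{D}\ \ge\ \frac\alpha D-\frac{81\alpha^2}{32\gamma}\ \ge\ \frac{\alpha}{2D}=4\sigma. \qquad∎$$

**Proof (Theorem 1):** Write $U_v=\theta\xi_v$, where $\theta=1-\sigma$ and $\xi_v$ is uniform on $[0,1]$. By thinning the correct readings, we can mark each sensor *reliable* with probability exactly $\frac12+\gamma$, so that reliable sensors read correctly. The marks are independent of each other, the positions and the costs.

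Let $b_0=0$ and $b_{j+1}=\min\{1,\ b_j+\sigma/2+\gamma(1-b_j)\}$. Then $b_J=1$ for $J=\lceil\gamma^{-1}\ln(1+2\gamma/\sigma)\rceil$, the number of rounds in the statement. Let $W'=2r/\sqrt\sigma$ and $\zeta_{c,j}(x)=b_j-\|x-c\|^2/W'^2$. For each sensor $c$ and $0\le j\le J$, define
$$R_c=\{u:\ u\text{ is reliable and }\xi_u>1-z_c(u)\},\qquad S_{c,j}=\{u:\ u\text{ is reliable or }\xi_u<\zeta_{c,j}(u)\}.$$

Fix sensors $c$ and $v$, condition on their positions, and suppose the $r$-ball about $v$ lies in the unit ball. By Chernoff bounds $v$ has $\Omega(Nr^d)$ other neighbors, and these are independent and uniform in that ball. Apply Hoeffding's inequality and a union bound over $c$, $v$ and $j$. With probability $1-\delta$, the fraction of neighbors of each such $v$ in each of these sets is at least the probability that a random sensor in its ball belongs to the set, minus $\sigma/8$. The rest of the proof is deterministic.

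*Reliable sensors stay correct.* Let $c$ have depth greater than $W+r$. All sensors in $R_c$ start in state $f(c)$. As long as this remains true, Lemma 2 shows that each $v\in R_c$ has
$$f(c)\,a_v\ \ge\ (1+2\gamma)\bar z_c(v)-1-\sigma/4\ \ge\ z_c(v)+\sigma-1\ \ge\ -\theta(1-z_c(v))\ >\ -U_v .$$
So no member of $R_c$ ever flips. A reliable sensor $c$ belongs to $R_c$. Thus every reliable sensor of depth greater than $W+r$ is always correct.

*The other sensors are corrected.* Let $c$ have depth greater than $16Dr/\sqrt\gamma\ge W'+W+2r$. We claim that at all times after round $j$, the members of $S_{c,j}$ within distance $W'+r$ of $c$ are correct. For $j=0$ these sensors are reliable, so the previous step applies.

Suppose the claim holds for $j$. Let $v$ be within distance $W'$ of $c$, and write $\zeta=\zeta_{c,j}(v)\le b_j$. The average of $\zeta_{c,j}$ over the $r$-ball about $v$ is at least $\zeta-\sigma/4$. So at all times after round $j$,
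$$f(c)\,a_v\ \ge\ 2\gamma+(1-2\gamma)\zeta-\frac\sigma2\ =\ \theta\zeta+\frac\sigma2+(2\gamma-\sigma)(1-\zeta)\ \ge\ \theta\,\zeta_{c,j+1}(v).$$
An unreliable $v\in S_{c,j+1}$ lies within $W'$ of $c$ and has $U_v<\theta\zeta_{c,j+1}(v)$. It is therefore correct from its next update on, which proves the claim.

Since $c\in S_{c,J}$, sensor $c$ is correct after round $J$. Finally, its reliable neighbors alone ensure $f(c)a_c\ge2\gamma-\sigma/4>0$ at all times, so it never switches to the wrong state. ∎

### 3.2 The anchored game on a general network

With switching costs, the constant states are still equilibria. We now show that the anchored game has no bad equilibria at all.

Let $P$ be the transition matrix of simple random walk on $G$, and let $\pi(v)=\deg(v)/2|E|$. For the walk $X_0,X_1,\dots$ started from $\pi$, define
$$\begin{aligned}
\mathrm{Loop}(t)&=\Pr[X_0,\dots,X_t\text{ are not all distinct}],\\
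\mathrm{NS}(t)&=\Pr[f(X_t)\ne f(X_0)],\\
\mathrm{Hit}(t)&=\Pr[X_i\in B\text{ or }f(X_i)\ne f(X_0)\text{ for some }i\le t].
\end{aligned}$$

**Theorem 2.** *Let $0<\epsilon\le1/4$, $\kappa=\epsilon\gamma$ and $L=\lceil4\gamma^{-1}\ln(1/\epsilon)\rceil$. For every network and target,*
$$\mathrm E\,\pi(\{v: v\text{ is not }L\text{-safe}\})\ \le\ \epsilon+\frac5\epsilon\,\mathrm{Loop}(2L)+\mathrm{Hit}(L).$$
*If the noise is uniform and $B=\emptyset$, then $\mathrm{Hit}(L)$ can be replaced by $4\gamma\sum_{t<L}\mathrm{NS}(t)$.*

At a high level, a sensor with a uniform threshold behaves as if it copied one random neighbor. The bias of the readings lets it occasionally consult two neighbors and take the correct label if either has it. Tracing these choices backward gives a branching random walk. This walk finds a sensor that is correct regardless of its neighbors, unless it first runs into itself or into the other label.

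The following lemma, essentially from [10], makes "as if" precise.

**Lemma 3.** *Let $(g_v)$ and $(g'_v)$ each be a family of independent random monotone Boolean functions on the subsets of $V$. Let $A_t$ and $A_t'$ be the sets they define through (1). If $\Pr[g_v(S)=1]\ge\Pr[g'_v(S)=1]$ for all $v$ and $S$, then $\Pr[v\in A_t]\ge\Pr[v\in A'_t]$ for all $v$ and $t$.*

**Proof:** Let $p_v(S)=\Pr[g_v(S)=1]$ and fix $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_t$. The probability that $A_j=S_j$ for all $j\le t$ is a product over $v$. By monotonicity, the factor for $v$ is:

- $p_v(\emptyset)$ if $v\in S_1$;
- $p_v(S_{j-1})-p_v(S_{j-2})$ if $v$ first appears in $S_j$, where $j\ge2$;
- $1-p_v(S_{t-1})$ if $v\notin S_t$.

So the law of $(A_t)$ depends only on the functions $p_v$. We may therefore take $g_v(S)=\mathbf 1[\xi_v\le p_v(S)]$ with independent uniform $\xi_v$, and use the same $\xi_v$ for both families. Then $A_t\supseteq A_t'$ by induction. ∎

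We also need the response probabilities of the anchored game. Suppose $u\notin B$ has $\Pr[y_u=+1]=\frac12+\beta$, and a fraction $x$ of its neighbors are positive. If $x\le\frac12$, it responds positively exactly when $y_u=+1$ and $U_u>1-2x$. The case $x\ge\frac12$ is symmetric. So it responds positively with probability
$$F_\beta(x)=\kappa\left(\tfrac12+\beta\right)+(1-\kappa)\big(x+2\beta\min\{x,1-x\}\big).\tag{2}$$

**Proof (Theorem 2):** Fix $v$ with $f(v)=+1$. The other case is symmetric.

*The pointer model.* Give each sensor an independent type:

- a *seed*, with probability $\kappa/2$;
- a dead end, with probability $\kappa/2$;
- two pointers, with probability $2\gamma(1-\kappa)$;
- one pointer, otherwise.

Pointers go to independent uniformly random neighbors. In addition, sensor $u$ is independently *blocked* with probability $k_u$, where $k_u=0$ if $u\notin B$ and $f(u)=+1$, and $k_u=1$ otherwise. Let $g'_u(S)=1$ if $u$ is unblocked and either is a seed or points into $S$. If a fraction $x$ of its neighbors are in $S$, this has probability $(1-k_u)H(x)$, where
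$$H(x)=\kappa/2+(1-\kappa)\big(x+2\gamma x(1-x)\big).$$
Since $H\le F_\beta$ for $\beta\ge\gamma$, Lemma 3 applies. With uniform noise and $B=\emptyset$, it still applies if we take $k_u=4\gamma$ when $f(u)=-1$, because $F_{-\gamma}\ge\frac{1-2\gamma}{1+2\gamma}F_\gamma\ge(1-4\gamma)H$.

Thus the probability that $v$ is $L$-safe is at least the probability that some unblocked pointer path of fewer than $L$ steps leads from $v$ to a seed.

*Unfolding into a tree.* Grow a branching process whose nodes have independent types as above, with one child for each pointer. Place the root at $v$, and place each child at a uniformly random neighbor of its parent's position. Block a node placed at $u$ with probability $k_u$.

Go through the nodes of depth less than $L$ in breadth-first order. Give each sensor the type, pointers and blocking status of the first node placed at it. Give fresh data to the sensors that receive no node. Whether a node is the first at its position is determined by the earlier nodes, and its own data are fresh. So this procedure generates the pointer model.

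Let $w$ be the first seed in breadth-first order, and call the path from the root to $w$ the *spine*. The spine gives the required pointer path unless one of the following occurs:

(a) there is no seed of depth less than $L$;

(b) such a seed exists, and some spine node has the same position as an earlier node;

(c) such a seed exists, and some spine node is blocked.

*Event (a).* Let $p_t$ be the probability of a seed at depth less than $t$. It is nondecreasing, with $p_0=0$ and $p_{t+1}=H(p_t)$. For $x\le\frac12$ we have $H(x)-x\ge\frac\gamma2(x+\epsilon)$. So $p_t+\epsilon$ grows by a factor of at least $1+\gamma/2$ per step until $p_t>\frac12$, which takes at most $\lceil2.2\gamma^{-1}\ln(1/\epsilon)\rceil$ steps. For $x\ge\frac12$ we have $1-H(x)\le\epsilon\gamma/2+(1-\gamma)(1-x)$. So after $\lceil\gamma^{-1}\ln(1/\epsilon)\rceil$ further steps, $1-p_t\le\epsilon$. The total is at most $L$, and (a) has probability at most $\epsilon$.

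*Event (b).* This event does not involve $f$. We bound it with the root's position drawn from $\pi$. Condition on the tree and its types. By reversibility, the positions along any simple path in the tree form a stationary random walk.

Consider the subtree consisting of $w$ and all earlier nodes. A spine node and an earlier node always lie on a common path that starts at $w$ and ends at the root or at another leaf of this subtree. These paths have fewer than $2L$ steps. Their number is at most one more than the number of two-pointer nodes preceding $w$. Types are i.i.d. in breadth-first order, so the expected number of such nodes is at most $2\gamma/(\kappa/2)=4/\epsilon$. Hence (b) has probability at most $(1+4/\epsilon)\mathrm{Loop}(2L)$.

*Event (c).* Given the tree, the positions on the spine form a random walk of fewer than $L$ steps. Average over roots of both labels with weights $\pi$. The probability of (c) is then at most $\mathrm{Hit}(L)$ for the first choice of $k_u$, and at most $4\gamma\sum_{t<L}\mathrm{NS}(t)$ for the second. ∎

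The terms in Theorem 2 are easy to estimate. If a fraction $\Phi$ of the edges join opposite labels, then $\mathrm{Hit}(L)\le L\Phi+(L+1)\pi(B)$. Since $\mathrm E[1/\deg(X_j)]=1/\bar m$, every graph has $\mathrm{Loop}(t)\le t^2/\bar m$. So for fixed $\epsilon$, average degree $O(1/\gamma^2)$ controls the loop term on *every* network. A union bound over pairs of times also gives
$$\mathrm{Loop}(t)\le t\sum_v\pi(v)\sum_{j=2}^tP^j(v,v).\tag{3}$$
On an $m$-regular graph where the nontrivial eigenvalues of $P$ lie in $[-\frac12,\frac12]$, this is at most $t^2/N+2t/m$, because $\operatorname{tr}P^2=N/m$. So degree $O(1/\gamma)$ controls the loop term on large expanders.

### 3.3 A matching converse

We now show that both obstructions are real. Let $\mathrm{Err}$ be the expected $\pi$-measure of the set of sensors that are wrong in at least one pure Nash equilibrium of the anchored game.

**Theorem 3.** *Suppose the noise is uniform and $B=\emptyset$. For any $\kappa\in[0,1]$, let $\rho=(1-\kappa)(1-2\gamma)$. Then for every $t\ge1$,*
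$$\mathrm{Err}\ \ge\ \max\Big\{\frac{\kappa}{4(\kappa+2\gamma)},\ \ \tfrac12\rho^t\,\mathrm{NS}(t),\ \ \rho^t\,\mathrm{Loop}(t)\Big\}.$$

**Proof:** The state that is positive exactly on $A=\bigcup_tA_t$ is an equilibrium. Let $q(v)=\Pr[v\notin A]$, and let $e(v)$ be the probability that $v$ is wrong in some pure equilibrium. Then $e(v)\ge q(v)$ if $f(v)=+1$, and $e(v)\ge1-q(v)$ otherwise. By (2), for $\beta=\pm\gamma$,
$$1-F_\beta(x)\ge\kappa/4+\rho(1-x).\tag{4}$$

Let $A^v\subseteq A$ be the limit of (1) when $g_v$ is replaced by $0$. This set is independent of $g_v$. If $g_v(A^v)=0$, then $A^v$ is a fixed point of the original iteration, so $A=A^v$ and $v\notin A$. Thus (4) gives
$$q\ge\kappa/4+\rho Pq .$$
Evaluating at a minimizer of $q$ shows that $q\ge\kappa/(4(1-\rho))\ge\kappa/(4(\kappa+2\gamma))$ everywhere. Together with the symmetric statement for the negative label, this proves the first bound.

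Next, $q\ge\rho^tP^tq$. So for $f(v)=+1$,
$$e(v)\ge\rho^t\,\mathrm E\big[\mathbf 1[f(X_t)\ne f(v)]\,(1-e(X_t))\ \big|\ X_0=v\big].$$
By symmetry this holds for every $v$. Averaging over $\pi$ gives $\mathrm{Err}\ge\rho^t(\mathrm{NS}(t)-\mathrm{Err})$, and the second bound follows.

For the third, let each sensor be a seed with probability $1-\rho$ and have one pointer otherwise. By (4) and Lemma 3, $q(v)$ is at least the probability that the pointer path from $v$ never reaches a seed. This happens if the path closes on itself within $t$ steps and none of its at most $t$ sensors is a seed. So $q(v)$ is at least $\rho^t$ times the probability that a $t$-step walk from $v$ repeats a vertex. Use symmetry and average over $\pi$. ∎

**Corollary 1.** *Consider any sequence of networks, targets and biases $\gamma_n$, with uniform noise and no faulty sensors. There are parameters $\kappa_n$ for which $\mathrm{Err}\to0$ if and only if, for every constant $K$,*
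$$\max_{t\le K/\gamma_n}\big(\mathrm{Loop}(t)+\mathrm{NS}(t)\big)\to0 .$$

**Proof:** If the condition holds, apply Theorem 2 and Lemma 1 with $\epsilon_n\to0$ sufficiently slowly. Conversely, if $\mathrm{Err}\to0$, the first bound of Theorem 3 gives $\kappa_n/\gamma_n\to0$. Then eventually $\rho\ge1-3\gamma_n\ge e^{-6\gamma_n}$, so $\rho^t\ge e^{-6K}$ for $t\le K/\gamma_n$. The other two bounds give the condition. ∎

### 3.4 A negative result for all threshold games

One might hope that better thresholds would work with fewer neighbors. In a *threshold game*, sensor $v$ has a threshold $T_v\in\{0,\dots,\deg(v)+1\}$. The threshold is a function of $y_v$ and of a random string that is independent of the readings. The function may depend on $v$ and on the whole graph, and the string may be shared. A state is an equilibrium if each $v$ is positive exactly when at least $T_v$ of its neighbors are. Up to tie-breaking, this covers every game in which the gain from being positive is a nondecreasing function of the number of positive neighbors.

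**Theorem 4.** *Consider any threshold game on any network, with uniform noise. Fix $f$, and let the target be $f$ or $-f$ with equal probability. Then the worst equilibrium mislabels an expected fraction at least $\frac14-\gamma(\bar m+1)$ of the sensors. If $f$ is constant, $\frac14$ can be replaced by $\frac12$.*

**Proof:** We may assume that $V^+=f^{-1}(+1)$ contains at least half of the sensors. Couple the readings under $f$ and $-f$ so that they differ at each sensor with probability $2\gamma$, and use the same random string. The resulting thresholds $T$ and $T'$ satisfy
$$\mathrm E\sum_v|T'_v-T_v|\le2\gamma(\bar m+1)N .$$

Starting from $\emptyset$, repeatedly add a sensor $v$ that has at least $T_v$ neighbors in the current set. The final set $A$ is the positive set of an equilibrium for $T$. Starting from $V$, repeatedly delete a sensor $v$ that has at most $T_v'-1$ neighbors in the current set. The final set $A'$ is the positive set of an equilibrium for $T'$.

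Let $\Delta=A\setminus A'$, and let $n_v$ be the number of neighbors of $v$ in $A'$. For $v\in\Delta$,
$$\begin{aligned}T_v&\le n_v+\#\{\text{neighbors in }\Delta\text{ added before }v\},\\ T'_v-1&\ge n_v+\#\{\text{neighbors in }\Delta\text{ deleted after }v\}.\end{aligned}$$
Summed over $\Delta$, the two right-hand sides are equal, since each counts every edge inside $\Delta$ once. Therefore $|\Delta|\le\sum_{v\in\Delta}(T_v'-T_v)$.

Every sensor in $V^+\setminus\Delta$ is wrong in at least one of the two equilibria. So their expected numbers of errors add up to at least $|V^+|-2\gamma(\bar m+1)N$. ∎

**Note 1.** The uniform law is essentially forced. Suppose each sensor independently draws a threshold on the *fraction* of positive neighbors, from a fixed law that depends only on its reading. Let $F^+$ and $F^-$ be the resulting distribution functions under the two constant targets with uniform noise, so that $|F^+-F^-|\le2\gamma$. Consider a large complete graph, and the set $S$ of sensors with threshold at most $x$. If $F^+(x)<x$, then with high probability the least equilibrium under the positive target is contained in $S$. If $F^-(x)>x$, then with high probability the greatest equilibrium under the negative target contains $S$. So error at most $\epsilon$ on large complete graphs requires $|F^\pm(x)-x|\le2\gamma$ for all $x\in[\epsilon,1-\epsilon]$.

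### 3.5 Geometric networks

We return to the geometric network. From here on $d$ is fixed, and constants may depend on $d$ only. Let $m=Nr^d$, which bounds the expected degree. Let $Z$ be a fixed subset of the unit ball containing the decision boundary, and allow the sensors in $Z$ to be faulty.

**Theorem 5.** *Let $\epsilon,\kappa,L$ be as in Theorem 2, and let $\mu$ be the probability mass of the points within distance $2r\sqrt L$ of $Z$. There is a constant $C$ such that if*
$$r\le\frac1{\sqrt L}\qquad\text{and}\qquad m\ \ge\ \frac{CL}{\epsilon^2}\sum_{j=1}^Lj^{-d/2},$$
*then the expected fraction of sensors that are not $L$-safe is $O(\epsilon+\mu)$.*

The proof inserts random walk estimates into Theorem 2 and is given in Appendix A. The degree is not required to grow with $N$.

For a linear separator with no faults and $r\le\epsilon/\sqrt L$, we have $\mu=O(\epsilon)$. So for any fixed error, degree $O(1/\gamma)$ suffices when $d\ge3$, and degree $O(\gamma^{-1}\log(1/\gamma))$ suffices when $d=2$. By Theorem 4, applied conditionally on the positions, the first bound is optimal among all threshold games. The second is optimal up to the logarithm.

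## 4 Query efficient learning and tracking

We combine these results with the following theorem of Awasthi, Balcan and Long [3]. There is an absolute constant $c_0>0$ with this property. Suppose examples come from an isotropic log-concave distribution, and their labels disagree with a linear separator through the origin with probability at most $c_0\epsilon$. Then a polynomial-time algorithm finds, with probability $1-\delta$, a separator within error $\epsilon$ of that one, using $\mathrm{poly}(d,\log\frac1\epsilon,\log\frac1\delta)$ labels. After rescaling, this covers the uniform distribution on the ball.

**Corollary 2.** *Let the target be a linear separator through the origin, let $r\le\epsilon/\sqrt L$, and let $m$ be as in Theorem 5. Run the anchored dynamics from any state, under any schedule, and stop at any time after round $L$. With probability at least $0.9$, a center that knows the sensor positions can efficiently learn the target to error $O(\epsilon)$ with $\mathrm{polylog}(1/\epsilon)$ queries, independently of $\gamma$.*

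**Proof:** Use the cells defined in Appendix A. To label a point, the center queries a random sensor in the cell of that point, and uses $+1$ if the cell is empty. Given the final state, this is a fixed labeling process for uniform examples. Its noise rate is at most the mass of the cells that are irregular or meet the separator, plus twice the fraction of sensors that are not $L$-safe. This bound has expectation $O(\epsilon)$. Apply Markov's inequality and then [3]. ∎

Because the initial state is arbitrary, tracking needs no new argument. Let the target in round $t$ be $f_t(x)=\operatorname{sign}(w_t\cdot x)$, for unit vectors $w_t$ fixed in advance. Suppose the sensor errors are persistent, so that $v$ reads $\omega_vf_t(v)$ for independent signs $\omega_v$ of mean at least $2\gamma$.

**Corollary 3.** *If $\|w_{t+1}-w_t\|\le\epsilon/L$ for all $t$, then for each $t>L$, Corollary 2 holds for the target $f_t$ when the dynamics are stopped during round $t$.*

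**Proof:** Let $Z=\{x:|w_t\cdot x|\le\epsilon\}$. A sensor outside $Z$ has the same label and the same reading in rounds $t-L,\dots,t$. Treat the sensors in $Z$ as faulty, and the state at the start of round $t-L$ as the initial state. Theorem 5 applies with $\mu=O(\epsilon)$. ∎

The same proof applies if all sensors take fresh readings once every $L$ rounds and are queried at the end of such a period.

## 5 Discussion

We have shown that a local proxy objective can be aligned with the true error in every equilibrium, and that $1/\gamma$ is the order of the smallest degree at which a threshold game can achieve this. The robustness has a price. For fixed $d$ and $\epsilon$, our guarantees exclude a band of width about $r/\sqrt\gamma$ around the decision boundary, compared with about $r$ in [4]. Theorem 1 also excludes a band along the unit sphere, and the anchored game requires each sensor to store its reading. We have not optimized the dependence on $\epsilon$.

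Two questions remain. In the plane, a factor $\log(1/\gamma)$ separates Theorems 4 and 5. It comes from the recurrence of the random walk, and we do not know whether every threshold game must pay it. Also, Theorem 4 uses monotonicity, and it would be interesting to know whether a non-monotone rule can succeed with fewer neighbors.

## A Additional Proofs

Fix a bi-Lipschitz map from $[0,1]^d$ onto the unit ball. Divide the cube into $n^d$ equal subcubes, where $n=\lceil C_0/r\rceil$, and call their images *cells*. Choose $C_0\ge1$ so that cells have diameter at most $r/2$. Each cell has mass $\Theta(r^d)$, and each $r$-ball meets $O(1)$ cells.

Write $u\approx v$ if the sensors $u$ and $v$ lie in the same cell or in cells sharing a face. Distinct such sensors are adjacent. A cell is *regular* if it holds between half and twice its expected number of sensors. By Chernoff bounds this fails with probability $O(e^{-cm})$.

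The next two lemmas use standard methods, from [6] and [11] respectively.

**Lemma 4.** *If $m$ exceeds a sufficiently large constant and all cells are regular, then $P^j(v,v)=O(m^{-1}j^{-d/2})$ for all $v$ and $2\le j\le2/r^2$.*

**Proof:** All degrees are $\Theta(m)$, and $P^2(u,v)\ge c/m$ when $u\approx v$. Let $\nu(v)=\deg(v)/m=\Theta(1)$ and $\|h\|^2=\sum_v\nu(v)h(v)^2$. By reversibility,
$$\|h\|^2-\|Ph\|^2=\tfrac12\sum_{u,v}\nu(u)P^2(u,v)(h(u)-h(v))^2\ \ge\ \frac cm\sum_{u\approx v}(h(u)-h(v))^2 .$$

For $1\le k\le n$, group the cells into boxes with side lengths between $k$ and $2k$. If $h_Q$ is the average of $h$ over the sensors in a box $Q$, then
$$\sum_{v\in Q}(h(v)-h_Q)^2\le\frac{Ck^2}{m}\sum_{u\approx v\text{ in }Q}(h(u)-h(v))^2 .$$
Indeed, the variation within cells is bounded by $C/m$ times the sum over pairs in the same cell. The variation between cell averages is bounded by the Poincaré inequality for a grid box, whose constant is $O(k^2)$, followed by Jensen's inequality on each pair of adjacent cells.

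Each box holds $\Omega(mk^d)$ sensors. So if $h\ge0$ and $\sum_v\nu(v)h(v)=1$, then $\sum_Q|Q|h_Q^2=O(1/(mk^d))$, and
$$\|h\|^2\le C_1k^2\big(\|h\|^2-\|Ph\|^2\big)+\frac{C_1}{mk^d}.$$

Apply this to $h_t=P^t\mathbf 1_v/\nu(v)$, and let $\phi_t=\|h_t\|^2=P^{2t}(v,v)/\nu(v)$. This sequence is nonincreasing, and $\phi_1\le2C_1/m$ if $C_1$ is large enough. While $\phi_t>2C_1/(mk^d)$ we have $\phi_{t+1}\le(1-\frac1{2C_1k^2})\phi_t$. So passing from this level for $k/2$ to this level for $k$ takes $O(k^2)$ steps. Summing over powers of two gives $\phi_t=O(m^{-1}t^{-d/2})$ for $1\le t\le n^2$. Finally, $P^{2t+1}(v,v)\le P^{2t}(v,v)$ by the spectral theorem. ∎

**Lemma 5.** *On any graph, if $h=1$ on a set $Y$, then the stationary walk visits $Y$ within $t$ steps with probability at most $e\big(\mathrm E\,h(X_0)^2+\frac t2\mathrm E(h(X_1)-h(X_0))^2\big)$.*

**Proof:** Let $\lambda=t/(t+1)$, let $\tau$ be the hitting time of $Y$, and let $\psi(v)=\mathrm E[\lambda^\tau\mid X_0=v]$. The operator $M=I-\lambda P$ is positive and self-adjoint on $L^2(\pi)$. The function $M\psi$ vanishes off $Y$, and $h=\psi=1$ on $Y$. Hence $\langle h-\psi,M\psi\rangle=0$, and
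$$\langle h,Mh\rangle\ge\langle\psi,M\psi\rangle=\langle 1,M\psi\rangle=(1-\lambda)\,\mathrm E\lambda^\tau\ge(1-\lambda)\,e^{-1}\Pr[\tau\le t].$$
The left side equals $(1-\lambda)\mathrm E\,h(X_0)^2+\frac\lambda2\mathrm E(h(X_1)-h(X_0))^2$. ∎

**Proof of Theorem 5:** Apply Theorem 2 conditionally on the positions, multiply by $2|E|$, and take expectations. Since the expected degree is at most $m$,
$$\mathrm E\sum_{v\text{ not }L\text{-safe}}\deg(v)\ \le\ \epsilon Nm+\frac5\epsilon\,\mathrm E\big[2|E|\,\mathrm{Loop}(2L)\big]+\mathrm E\big[2|E|\,\mathrm{Hit}(L)\big].\tag{5}$$

Call a sensor *typical* if all cells within distance $(2L+1)r$ of it are regular. This fails with probability $O(L^de^{-cm})$. Changing the sensors in the other cells does not affect $P^j(v,v)$ for $j\le2L$. So Lemma 4 applies at every typical $v$ for these $j$, since $2L\le2/r^2$.

For the other sensors we use $P^j(v,v)\le1$. By Cauchy–Schwarz, their expected total degree is $O(NmL^{d/2}e^{-cm/2})$. Now (3) gives
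$$\mathrm E\big[2|E|\,\mathrm{Loop}(2L)\big]=O(Nm)\Big(\frac Lm\sum_{j\le L}j^{-d/2}+L^{2+d/2}e^{-cm/2}\Big)=O(Nm\,\epsilon^2),$$
where the last step uses the hypothesis on $m$, which implies $m\ge CL/\epsilon^2$.

A walk that changes label or meets a faulty sensor must visit a sensor within distance $r$ of $Z$. Apply Lemma 5 to this set of sensors, with $t=L$ and
$$h(x)=\min\Big\{1,\ \Big(2-\frac{\operatorname{dist}(x,Z)}{r\sqrt L}\Big)_+\Big\}.$$
This function changes by at most $1/\sqrt L$ along an edge, so $\mathrm{Hit}(L)\le2e\,\pi(\{h>0\})$. The sensors with $h>0$ have expected total degree at most $N\mu m$.

The right side of (5) is therefore $O(Nm(\epsilon+\mu))$. Typical sensors have degree $\Omega(m)$, and the expected fraction of atypical sensors is $O(\epsilon)$. The theorem follows. ∎
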